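\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\Var}{Var}

\title{An Exact Minimax Characterisation of\\ Distribution Propagation Through ReLU Networks}
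\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assumed density filtering, cumulant propagation, mixture approximations and particle methods all pass a finite description of a probability distribution through a neural network, one layer at a time. We determine exactly how accurate such a scheme can be in the worst case.

Consider ReLU networks of width $d\ge2$, any atomless input distribution, and all schemes with $n$ real parameters and piecewise analytic, possibly randomised, updates. We prove that the best of these is worth precisely $\lfloor n/d\rfloor$ independent samples of the output. Plain Monte Carlo propagation is therefore minimax optimal, including the constant, for every bounded and uniformly continuous loss.

For $d\ge3$ we also determine the dependence on the depth $L$. Estimating a mean to accuracy $\eps$ takes $\Theta(\min\{d/\eps^2,Ld^2\})$ parameters with randomisation. Without randomisation it takes $\Theta(Ld^2)$, which is the size of the network itself. Finally, the smallest family that contains the input distribution and is invariant up to an error $\eps$ per layer, with continuous updates, has $\Theta(d^2/\eps)$ parameters.
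\end{abstract}

\section{Introduction}

Many questions about a trained neural network concern a whole distribution of inputs. Given a network $F=f_L\circ\dots\circ f_1$ of width $d$ and an input law $\mu$, one wants to know the push-forward $F_*\mu$, or a feature of it such as a mean or a tail probability. The exact recursion $\mu_j=(f_j)_*\mu_{j-1}$ takes place in an infinite-dimensional space. In practice it is replaced by a recursion
\begin{equation}\label{eq:recursion}
 \theta_j=T(\theta_{j-1},f_j),\qquad \theta_j\in\R^n,
\end{equation}
in which $\theta_j$ describes an approximation $p(\theta_j)$ of $\mu_j$. In assumed density filtering (ADF), $\theta_j$ typically consists of a mean and a covariance matrix, and $T$ matches moments. In Monte Carlo propagation, $\theta_j$ lists the positions of $\lfloor n/d\rfloor$ random particles, and $T$ applies the layer to each of them.

Macdonald and W\"aldchen \cite{MW} showed that \eqref{eq:recursion} can be exact only in degenerate cases. If $d\ge2$ and a locally Lipschitz family $p$ is invariant under all ReLU layers, then each of its members has finite support. Their theorem does not exclude a family whose error is positive but negligible. It thus leaves open the question that matters in applications: can a well-chosen family be more accurate than a cloud of samples with the same number of parameters?

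\subsection{Contribution}
We show that in the worst case it cannot. For every bounded, uniformly continuous loss, the minimax risk of schemes of the form \eqref{eq:recursion} \emph{equals} the minimax risk of a statistician who receives $\lfloor n/d\rfloor$ samples of the output and knows nothing else about the network. This holds although the scheme sees every weight, may be randomised, and may spend unlimited time on each layer. We assume nothing about the family $p$. The update $T$ only has to be piecewise analytic, which covers every terminating program built from analytic operations, comparisons and rounding.

We then determine, up to absolute constants, the number of parameters needed at a given depth and accuracy. One of two elementary strategies is always optimal: draw samples, or store the network. A deterministic scheme has only the second option. We also prove a sharp counterpart of the theorem of \cite{MW} for approximately invariant families.

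\subsection{Applications and Earlier Work}

\paragraph{Propagation schemes}
Gaussian ADF is used for uncertainty quantification \cite{GR}, relevance attribution \cite{MWHK} and Bayesian learning \cite{HA}. Wasserstein error bounds are available for mixtures and quantisations \cite{APLL,FAEL}. Kuang and Lin \cite{KL} derive exact Gaussian moment matching and bound its error for inputs of small variance. They also give networks on which particular schemes fail. Wu et al.\ \cite{Wu} prove that cumulant propagation is faster than sampling on wide random networks of fixed depth with polynomial activations. They observe the same for ReLU networks, especially for rare events. We know of no earlier quantitative lower bound that applies to all layer-wise schemes.

\paragraph{Optimality of sampling}
Optimality results for Monte Carlo integration are classical when the algorithm can only evaluate the integrand. See Math\'e \cite{Mathe} for exact constants. These results do not apply to \eqref{eq:recursion}, where the algorithm reads a complete description of the integrand.

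\paragraph{Communication complexity}
Cutting a network in two turns \eqref{eq:recursion} into a one-way protocol whose message consists of $n$ real numbers. Our main step is a simulation theorem in the spirit of query-to-communication lifting \cite{RM,GPW}. For messages made of bits, Dinur et al.\ \cite{DSWZ} relate the one-way complexity of functions of inner products to sampling. Rank arguments for smooth real messages go back to Abelson \cite{Abelson}, and a different reduction of streaming algorithms to linear sketches appears in \cite{LNW}. Our simulation handles real messages, loses nothing in the number of samples, and is carried out inside a network with no spare neuron. Our deterministic bounds combine the Borsuk--Ulam argument for nonlinear widths \cite{DHM} with the use of codes in streaming lower bounds \cite{AMS}.

\subsection{Outline of the Paper}
Section~\ref{sec:results} contains the definitions, the three theorems and the idea of the proofs. Section~\ref{sec:main} derives the main theorem from three lemmas, which are proved in Sections~\ref{sec:real} and~\ref{sec:linmix}. The other two theorems are proved in Section~\ref{sec:quant}, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app} treats finite precision, other activation functions and orthogonal weights.

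\section{Characterisation of Layer-Wise Propagation Schemes}\label{sec:results}

\subsection{Preliminaries}
Let $\varrho(t)=\max\{0,t\}$ act componentwise. A \emph{layer} is a map $x\mapsto\varrho(Wx+b)$ on $\R^d$, identified with its weights $(W,b)\in\R^{d^2+d}$. A \emph{network} of depth $L$ is a list of $L$ layers, and we use the same symbol for their composition. A network $F$ is \emph{normalised} if $F(\R^d)\subseteq[0,1]^d$.

We write $\CD(Y)$ for the Borel probability measures on $Y$, $d_P$ for the Prokhorov metric, and $d_{TV}\ge d_P$ for the total variation distance. Throughout, $\mu\in\CD(\R^d)$ is a fixed \emph{atomless} input law, for example a standard Gaussian, and $X\sim\mu$. The mean of the first output of $F$ is $\overline F=\E F_1(X)$. We put $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants whose values may change.

\begin{definition}[Piecewise Analytic Maps]
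Consider a map from a countable disjoint union of Euclidean spaces to $\R^n\times\N$. It is \emph{piecewise analytic} if its domain is a countable union of Borel sets $A$ with the following property: on $A$ the integer component is constant, and the real components agree with a real-analytic map defined on an open set containing $A$. The same term is used for maps into $\R^n$.
\end{definition}

Such maps need not be continuous. Compositions of them are again piecewise analytic, as one sees by intersecting pieces with preimages of pieces.

\begin{definition}[Filters]
A \emph{deterministic $n$-parameter filter} has the state space $\CS=\R^n\times\N$. It consists of an initial state, a piecewise analytic update $T\colon\CS\times\R^{d^2+d}\to\CS$, and a measurable read-out from $\CS$ to a measurable space $\CO$ of answers. Its answer $\ans(F)$ is obtained by applying $T$ to the layers of $F$ in order and reading out the final state.

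In a \emph{randomised} filter, all three ingredients depend, jointly measurably, on a random seed $\omega$ that is independent of the network. A \emph{continuous} filter is a deterministic one whose update is continuous instead of piecewise analytic.
\end{definition}

A filter may be tailored to $\mu$. Neither the seed nor the integer register counts towards $n$, so a filter can keep any finite number of bits for free. Some regularity of $T$ is necessary, because a Borel update could pack the whole network into one real number.

\begin{example}
The \emph{Monte Carlo filter} starts from $N$ independent samples of $\mu$ and applies each layer to each sample. It has $n=Nd$. Gaussian ADF is a deterministic filter with $n=d+d(d+1)/2$. More generally, suppose that the update is computed by a terminating program using analytic operations, comparisons and rounding. Then it is piecewise analytic, with one piece for each execution path. This includes cumulant propagation, unscented transforms, mixture reduction and particle methods with resampling.
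\end{example}

\begin{definition}[Loss]
A \emph{loss} is a bounded measurable function $\ell\colon\CO\times\CD([0,1]^d)\to[0,\infty)$ such that
\[
 w_\ell(t)=\sup\{|\ell(o,\nu)-\ell(o,\nu')| : o\in\CO,\ d_P(\nu,\nu')\le t\}\to0\qquad\text{as }t\to0.
\]
\end{definition}

Examples are the squared error for a mean or a covariance matrix, and the Wasserstein or Prokhorov error for an estimate of the whole law.

\subsection{The Main Results}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n\ge0$ and $N=\lfloor n/d\rfloor$. For every loss $\ell$,
\[
 \inf_{\text{\rm filters}}\ \sup_{F}\ \E\,\ell\big(\ans(F),F_*\mu\big)
 \;=\;\inf_{\hat o}\ \sup_{\nu\in\CD([0,1]^d)}\ \E\,\ell\big(\hat o(Y_1,\dots,Y_N),\nu\big).
\]
On the left, the infimum is over randomised $n$-parameter filters and the supremum is over normalised networks. On the right, $Y_1,\dots,Y_N$ are independent with law $\nu$, and $\hat o$ ranges over randomised estimators. In particular, the left side is unchanged if only Monte Carlo filters are allowed.
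\end{theorem}

The condition $d\ge2$ is needed. By \cite{MW}, every network of width one computes the same function as one of depth three, so six parameters can store it.

Theorem~\ref{thm:main} converts minimax results from statistics into exact statements about filters. For instance, Hodges and Lehmann \cite{HL} showed that the minimax mean squared error for the mean of a law on $[0,1]$, given $N$ samples, is $1/(4(1+\sqrt N)^2)$. This gives the following.

\begin{corollary}
For $d\ge2$, the smallest root mean squared error with which a randomised $n$-parameter filter can estimate $\overline F$ on all normalised networks is
\[
 \frac{1}{2\big(1+\sqrt{\lfloor n/d\rfloor}\big)}.
\]
\end{corollary}

Next we bound the depth. The \emph{error at depth $L$} of a filter with real answers is the supremum of $(\E|\ans(F)-\overline F|^2)^{1/2}$ over normalised networks of depth at most $L$.

\begin{theorem}\label{thm:depth}
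Let $d\ge3$ and $L\ge C$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\eps\le1/8$, the least $n$ for which some randomised $n$-parameter filter has error at most $\eps$ at depth $L$ satisfies
\[
 c\min\{d/\eps^2,\,Ld^2\}\le n\le C\min\{d/\eps^2,\,Ld^2\}.
\]
\item Every deterministic $n$-parameter filter, piecewise analytic or continuous, has error at least
\[
 \frac12-\frac{Cn}{Ld^2}
\]
at depth $L$. Error zero is possible with $n=L(d^2+d)$.
\end{enumerate}
\end{theorem}

The constant answer $1/2$ has error $1/2$. So a deterministic filter improves on guessing by a fixed amount only if its state has a fixed fraction of the size of the network. For a filter that tracks all cumulants up to a fixed order $q\ge2$, the breakdown occurs by depth $O(d^{q-2})$.

The last theorem concerns the approximate form of the invariance studied in \cite{MW}.

\begin{definition}[Approximate Invariance]
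Let $\Omega\subseteq\R^n$. An $n$-parameter family $p\colon\Omega\to\CD(\R^d)$ is \emph{$\eps$-invariant} if there is a continuous map $T\colon\Omega\times\R^{d^2+d}\to\Omega$ such that
\[
 d_P\big(p(T(\theta,f)),f_*p(\theta)\big)\le\eps\qquad\text{for all $\theta\in\Omega$ and all layers $f$.}
\]
\end{definition}

Regularity of $p$ cannot replace the continuity of $T$ here. An enumeration of a dense subset of $\CD(\R^d)$ by $\Omega=\N$ is Lipschitz, and would otherwise be $\eps$-invariant for every $\eps>0$.

\begin{theorem}\label{thm:inv}
Let $d\ge3$ and $0<\eps\le c$. The least $n$ for which $\mu$ belongs to an $\eps$-invariant $n$-parameter family satisfies $cd^2/\eps\le n\le Cd^2/\eps$.
\end{theorem}

\subsection{High-Level Proof Strategy}
Our networks have two parts. An \emph{encoder} sends $k$ equally likely regions of the input space to $k$ points of $\R^d$. A \emph{decoder} then sends these points to prescribed outputs $y_1,\dots,y_k$. The filter has to summarise the $kd$ coordinates of the points in $n$ real numbers before it sees the decoder.

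We take the points to be tiny Gaussian perturbations of random centres. At this scale the summary carries no more information than a linear projection of rank at most $n$. By counting traces, such a projection can come close to determining at most $\lfloor n/d\rfloor$ of the points. Every other point remains uncertain in some direction. The decoder reads $y_i$ off the phase of a rapidly oscillating random wave at the $i$-th point, and uncertainty in a single direction hides that phase. Partial knowledge of a point is therefore worthless, which is why the constant is exact.

\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:main}

The theorem will follow from a statement that involves no loss function.

\begin{proposition}[Simulation]\label{prop:sim}
Let $d\ge2$ and fix a randomised $n$-parameter filter. Let $k>N=\lfloor n/d\rfloor$, let $V\subseteq[0,1]^d$ have $r$ elements, and let $0<\eta<1$. Then there are
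\begin{itemize}
\item random normalised networks $F_y$, $y\in V^k$, independent of the seed and of depth at most $C(k\log(2r)+r+\log(d/\eta))$, and
\item a randomised simulator that chooses a set $I\subseteq[k]$ with $|I|\le N$ without seeing $y$, reads $(y_i)_{i\in I}$, and returns an element of $\CO$,
\end{itemize}
such that the following hold for every $y\in V^k$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\eta$ we have $d_{TV}\big((F_y)_*\mu,\frac1k\sum_i\delta_{y_i}\big)\le\eta$.
\item The law of the simulator's output is within $\eta$ in total variation of the law of $\ans(F_y)$.
\end{enumerate}
\end{proposition}

We first choose the input regions. Let $X'$ be an independent copy of $X$. Since $X\ne X'$ almost surely, Fubini's theorem gives a vector $e\in\R^d$ with $e\cdot X\ne e\cdot X'$ almost surely. Thus $e\cdot X$ has a continuous distribution function. For any $k$ and $\eta$ we can therefore choose $\alpha_1<\beta_1<\alpha_2<\dots<\beta_k$ such that the \emph{slabs}
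\begin{equation}\label{eq:slabs}
 B_i=\{x\in\R^d:\alpha_i\le e\cdot x\le\beta_i\}\qquad\text{satisfy}\qquad\mu(B_i)=\frac{1-\eta}{k}.
\end{equation}

The proof of the proposition rests on three lemmas. The first supplies the networks. Fix $\Lambda,R\ge1$. The decoder will depend on a direction, $k$ frequencies and $k$ phases, which we collect in
\[
 \xi=(a,\lambda,\phi)\in\R^d\times(0,\Lambda)^k\times[0,1)^k.
\]

\begin{lemma}[Realisation]\label{lem:real}
There exist a non-empty open set $U\subseteq(\R^d)^k$, disjoint closed intervals $J_v\subseteq[0,\frac12]$ of length $1/(4r)$ for $v\in V$, and
\begin{itemize}
\item networks $H_x$, $x\in(\R^d)^k$, of a common depth at most $4k+1$, whose weights are piecewise analytic in $x$,
\item normalised networks $G_{z,\tau,\xi}$, depending measurably on $z\in(\R^d)^k$, $\tau>0$ and $\xi$, of depth at most $C(k+r+\log(\Lambda R))$,
\end{itemize}
with the following property. Suppose that
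\begin{equation}\label{eq:good}
 z+\tau u\in U,\qquad |a\cdot(z_i-z_j)|>2\tau R\ \text{ for } i\ne j,\qquad |a\cdot u_i|\le R\ \text{ for all } i,
\end{equation}
and that $\lambda_i\,a\cdot u_i+\phi_i\in J_{y_i}+\Z$ for all $i$. Then $G_{z,\tau,\xi}\circ H_{z+\tau u}$ equals $y_i$ on $B_i$ for all $i$.
\end{lemma}

This is proved in Section~\ref{sec:real}. The second lemma says that on small scales a piecewise analytic summary is no more informative than a linear one.

\begin{lemma}[Linearisation]\label{lem:lin}
Let $\Theta\colon\R^m\to\R^n\times\N$ be piecewise analytic and let $u$ be standard Gaussian in $\R^m$. For almost every $z\in\R^m$ there is an orthogonal projection $\Pi$ of rank at most $n$ such that, for all bounded Borel functions $f$ and $q\in\{1,2\}$,
\[
 \limsup_{\tau\to0}\big\|\E[f(u)\mid\Theta(z+\tau u)]\big\|_{L^q}\le\big\|\E[f(u)\mid\Pi u]\big\|_{L^q}.
\]
If $\Theta$ depends jointly measurably on a seed $\omega$, then $\Pi$ can be taken measurable in $(\omega,z)$.
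\end{lemma}

The third lemma says that a linear summary hides the outputs at those points which it does not nearly determine. Let $\PP_0$ be the law of $(\xi,u)$ under which $a\in\R^d$ and $u\in(\R^d)^k$ are standard Gaussian, $\lambda$ and $\phi$ are uniform, and all four are independent. For $I\subseteq[k]$ define
\[
 Q_{y,I}(\xi,u)=\prod_{i\in I}4r\,\mathbf 1\{\lambda_i\,a\cdot u_i+\phi_i\in J_{y_i}+\Z\}.
\]
Each factor integrates to one over $\phi_i$. So $Q_{y,I}$ is a probability density with respect to $\PP_0$, and it leaves the law of $(a,\lambda,u)$ unchanged. For a matrix $\Pi$ acting on $(\R^d)^k$, let $\Pi_{ii}$ be its $i$-th diagonal $d\times d$ block.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\Pi$ be an orthogonal projection on $(\R^d)^k$ with $\tr\Pi_{ii}\le d-1/k$ for all $i\notin I$. Then, for every $y\in V^k$,
\[
 \E_0\big|\E_0[\,Q_{y,[k]}-Q_{y,I}\mid\xi,\Pi u\,]\big|\le 2k(4r)^k(dk)^{1/8}\Lambda^{-1/4}.
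\]
\end{lemma}

Lemmas~\ref{lem:lin} and~\ref{lem:mix} are proved in Section~\ref{sec:linmix}.

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Put $R=(2kd/\eta)^{1/2}$, and choose $\Lambda$ so that the bound in Lemma~\ref{lem:mix} equals $\eta$. Draw $z$ from a fixed absolutely continuous law on $U$. Independently, draw $(\xi,u)$ with density $Q_{y,[k]}$, and set
\[
 F_y=G_{z,\tau,\xi}\circ H_{z+\tau u}.
\]
The number $\tau>0$ is chosen at the end. The depth bound follows from Lemma~\ref{lem:real} and does not depend on $\tau$.

The first two conditions in \eqref{eq:good} hold with probability tending to one as $\tau\to0$. Since $\E(a\cdot u_i)^2=d$, the third fails with probability at most $kd/R^2=\eta/2$. When all three hold, $F_y$ equals $y_i$ on $B_i$ for every $i$. By \eqref{eq:slabs}, this gives (a) for all small $\tau$.

Let $\Theta_\omega(x)$ be the state of the filter after reading $H_x$. It is piecewise analytic in $x$. The simulator draws $\omega$ and $z$, takes the projection $\Pi$ that Lemma~\ref{lem:lin} assigns to them, and sets
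\[
 I=\{i\in[k]:\tr\Pi_{ii}>d-1/k\}.
\]
If $I$ had at least $N+1$ elements, then $\tr\Pi>(N+1)d-1\ge n$, which is impossible. Hence $|I|\le N$. The simulator reads $(y_i)_{i\in I}$ and draws $(\xi,u)$ with density $Q_{y,I}$. It returns the answer of the filter, with seed $\omega$, on $G_{z,\tau,\xi}\circ H_{z+\tau u}$.

Condition on $(\omega,z)$. In both the real and the simulated experiment, the answer is the same function of $(\xi,\Theta_\omega(z+\tau u))$. The total variation distance in (b) is therefore at most
\[
 \tfrac12\,\E_{\omega,z}\,\E_0\big|\E_0[\,Q_{y,[k]}-Q_{y,I}\mid\xi,\Theta_\omega(z+\tau u)\,]\big|.
\]
Under $\PP_0$ the vector $u$ is standard Gaussian and independent of $\xi$, so Lemma~\ref{lem:lin} applies for each fixed $\xi$. All integrands are bounded by $(4r)^k$. By the reverse Fatou lemma and Lemma~\ref{lem:mix}, the upper limit of the last display as $\tau\to0$ is at most $\eta/2$. Since $V^k$ is finite, one small $\tau$ gives (a) and (b) for all $y$.
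\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Monte Carlo filter with $N$ particles has at most $n$ parameters, and its final state is an independent sample from $F_*\mu$. Any estimator can serve as its read-out. This proves ``$\le$''.

For the converse, scale $\ell$ so that $0\le\ell\le1$, and fix a filter with worst-case risk $\mathcal R$. Let $0<\eta<1$. Choose a finite set $V\subseteq[0,1]^d$ and a Borel map $\pi\colon[0,1]^d\to V$ with $|\pi(x)-x|<\eta$. Choose $k>N$ so large that, for every law on $V$, the empirical measure of $k$ samples is within $\eta$ of that law in total variation with probability at least $1-\eta$.

Define $\hat o$ by running the simulator of Proposition~\ref{prop:sim} and supplying $\pi(Y_1),\dots,\pi(Y_{|I|})$ as the entries it reads. Since $I$ is chosen without seeing $y$, the output has the same law as if $y$ had $k$ independent entries with law $\pi_*\nu$. For such a random $y$, part (b) gives
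\[
 \E\,\ell(\hat o,\nu)\le\E\,\ell(\ans(F_y),\nu)+\eta .
\]
By part (a) and the choices of $k$ and $\pi$, we have $d_P((F_y)_*\mu,\nu)\le3\eta$ with probability at least $1-2\eta$. As $F_y$ is independent of the seed, it follows that
\[
 \E\,\ell(\hat o,\nu)\le\E\,\ell\big(\ans(F_y),(F_y)_*\mu\big)+w_\ell(3\eta)+3\eta\le\mathcal R+w_\ell(3\eta)+3\eta .
\]
The estimator does not depend on $\nu$, and $\eta$ is arbitrary. This proves ``$\ge$''.
\end{proof}

\section{Proof of Lemma~\ref{lem:real}: Realisation in Width $d$}\label{sec:real}

A \emph{block} is a map $A'\circ\varrho\circ A$, where $A$ and $A'$ are affine and $\varrho$ acts on at most $d$ coordinates, called its neurons. Consider a composition of $m$ blocks that maps $\R^d$ to $\R^d$ and is followed by $\varrho$. After merging adjacent affine maps and padding with zeros, it is a network of depth $m+1$. Ending with the \emph{clamp} $x\mapsto\varrho(\mathbf 1-\varrho(\mathbf 1-x))$ instead of $\varrho$ costs one more layer and makes the network normalised.

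\subsection{Resizing and Folding}
Let $s_1<\dots<s_m$ and $t_1<\dots<t_m$. As in \cite{MW}, a translation and $m-1$ blocks with two neurons each give a map that sends every $s_i$ to $t_i$ and is affine on each $[s_i,s_{i+1}]$. Indeed, put $\sigma_0=1$ and $\sigma_j=(t_{j+1}-t_j)/(s_{j+1}-s_j)$. Translate $s_1$ to $t_1$ and then apply
\begin{equation}\label{eq:resize}
 t\mapsto t_j-\varrho(t_j-t)+\frac{\sigma_j}{\sigma_{j-1}}\varrho(t-t_j),\qquad j=1,\dots,m-1 .
\end{equation}
Step $j$ changes nothing to the left of $s_j$ and makes the slope to its right equal to $\sigma_j$.

We also use repeated folding, as in \cite{Tel}. For an integer $j\ge-1$, the map $t\mapsto2^j-|t-2^j|$ is a block with two neurons. It sends $[0,2^{j+1}]$ to $[0,2^j]$ and preserves the distance to $\Z$. Hence $\operatorname{dist}(t,\Z)$ is computed on $[0,2^m]$ by $m+1$ blocks.

\subsection{Sending Intervals to Points}

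\begin{lemma}\label{lem:narrow}
Let $d\ge2$ and let $J_1,\dots,J_m$ be disjoint compact intervals, listed from left to right. Let $v_i=(t_i,v_i')\in\R\times\R^{d-1}$ with $0<t_1<\dots<t_m$. Then there is a composition of at most $4m$ blocks, from $\R$ to $\R^d$, that equals $v_i$ on $J_i$ for every $i$. Its coefficients are rational functions of $(v_1,\dots,v_m)$ without poles on the stated domain.
\end{lemma}

\begin{proof}
The block $t\mapsto\alpha-\varrho(\alpha-t)+\varrho(t-\beta)$ collapses $[\alpha,\beta]$ to a point. It is the identity to the left of this interval and a translation to the right. Applying it to $J_m,\dots,J_1$, in that order, sends the intervals to points $s_1<\dots<s_m$. Use \eqref{eq:resize} to move these to $t_1,\dots,t_m$.

The other coordinates are produced by max-min strings \cite{HS}. Let
\[
 K=\sum_{i<j}\frac{1+|v_i'-v_j'|^2}{t_j-t_i},
\]
so that $K(t_j-t_i)\ge|v_i'-v_j'|$ for $i<j$. Start from $(t,g)$ with $g=0\in\R^{d-1}$. For $j=1,\dots,m$, replace $g$ by
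\[
 \min\big\{\max\{g,\ v_j'-K(t_j-t)\mathbf 1\},\ v_j'+K(t_j-t)\mathbf 1\big\},
\]
taken componentwise. At $t=t_j$ this sets $g=v_j'$. At $t=t_i$ with $i<j$ it leaves $g=v_i'$ unchanged. For affine $A$ and $t\ge0$ we have $t=\varrho(t)$ and $\max\{g,A(t)\}=A(\varrho(t))+\varrho(g-A(t))$. Thus each maximum is one block with $d$ neurons, and likewise each minimum.
\end{proof}

\subsection{The Encoder and the Decoder}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $U$ consist of all $x\in((0,\infty)^d)^k$ for which the first coordinates of $x_1,\dots,x_k$ strictly increase. For $x\in U$, the network $H_x$ computes $e\cdot X$, sends each $[\alpha_i,\beta_i]$ to $x_i$ by Lemma~\ref{lem:narrow}, and applies $\varrho$. It equals $x_i$ on $B_i$. For $x\notin U$, let $H_x$ have the same depth and zero weights.

Choose $r$ disjoint closed intervals of length $1/(4r)$ in $[0,\frac12]$. After an invertible affine change of coordinates, the points of $V$ have distinct positive first coordinates. Label the intervals by $V$ in the order of these coordinates. Lemma~\ref{lem:narrow}, followed by the inverse change of coordinates, gives at most $4r$ blocks that send each $J_v$ to $v$.

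If the second condition in \eqref{eq:good} fails, let $G_{z,\tau,\xi}$ be a zero layer. Otherwise the intervals $a\cdot z_i+[-\tau R,\tau R]$ are disjoint. Let $\iota(i)\in[k]$ be the position of the $i$-th of them, counted from the left, and put $M=2\lceil\Lambda R\rceil+2$. The prescription
\[
 a\cdot z_i+\tau s\ \longmapsto\ \iota(i)M+\lambda_is+\phi_i,\qquad|s|\le R,\quad i\in[k],
\]
is strictly increasing, with values in $[0,(k+1)M]$. It is realised by \eqref{eq:resize}, applied to the $2k$ endpoints. The network $G_{z,\tau,\xi}$ takes the inner product with $a$, applies this map, computes the distance to $\Z$, sends each $J_v$ to $v$, and clamps. Its depth is as stated.

Under the hypotheses of the lemma, $H_{z+\tau u}$ sends $B_i$ to $z_i+\tau u_i$. The decoder maps this point to $\iota(i)M+\lambda_i\,a\cdot u_i+\phi_i\in J_{y_i}+\Z$, then into $J_{y_i}$, and finally to $y_i$.
\end{proof}

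\section{Proofs of Lemmas~\ref{lem:lin} and~\ref{lem:mix}: Linearisation and Mixing}\label{sec:linmix}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
By splitting the pieces of $\Theta$, we may assume that each of the analytic maps has a connected domain. Such a map attains its maximal rank outside a relatively closed null set. By the Lebesgue density theorem, almost every $z$ therefore has the following property:
\begin{equation}\label{eq:regular}
 \parbox{0.84\textwidth}{$z$ belongs to a piece $A$ and is a density point of $A$, and the analytic map $g$ of this piece has constant rank near $z$.}
\end{equation}
Fix such a $z$ and let $\Pi$ project onto $(\ker Dg(z))^\perp$. Its rank is at most $n$. By the constant rank theorem there is a diffeomorphism $\Psi$, from a neighbourhood $O$ of $z$ onto a neighbourhood of $0$, such that $g$ is a function of $\Pi\Psi$ on $O$. We may take $\Psi(z)=0$ and $D\Psi(z)=\Id$: compose the usual chart centred at $z$ with the inverse of its derivative at $z$.

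Put $\Psi_\tau(u)=\Psi(z+\tau u)/\tau$. As $\tau\to0$, the domains of $\Psi_\tau$ and $\Psi_\tau^{-1}$ exhaust $\R^m$, and both maps tend to the identity in $C^1$ on compact sets. Let $\sigma$ be a finite signed measure with a Lebesgue density, restricted to the domain of $\Psi_\tau$ where necessary. Then
\begin{equation}\label{eq:tv}
 \|(\Psi_\tau)_*\sigma-\sigma\|\to0
\end{equation}
in the total variation norm. For continuous densities of compact support this follows from the change of variables formula. The general case follows by approximation in $L^1$, since push-forwards do not increase the norm.

Write $f=f_0+f_1$ with $f_1(u)=\E[f(u)\mid\Pi u]$. Let $\sigma$ have density $f_0$ with respect to the law of $u$, so that $\Pi_*\sigma=0$. Since $z$ is a density point, the set $Z_\tau=\{u:z+\tau u\notin A\cap O\}$ satisfies $|\sigma|(Z_\tau)\to0$. Outside $Z_\tau$, the state $\Theta(z+\tau u)$ is a Borel function of $\Pi\Psi_\tau(u)$. With \eqref{eq:tv} we obtain
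\[
 \big\|\E[f_0(u)\mid\Theta(z+\tau u)]\big\|_{L^1}
 =\big\|\Theta(z+\tau\,\cdot)_*\sigma\big\|
 \le\big\|\Pi_*(\Psi_\tau)_*\sigma\big\|+2|\sigma|(Z_\tau)\to0 .
\]
Because $f_0$ is bounded, the convergence also holds in $L^2$. Conditioning does not increase the $L^q$ norm of $f_1$, and the inequality follows.

It remains to check measurability. Let $\theta$ denote the real components of $\Theta$. At a point satisfying \eqref{eq:regular}, the random vector $(\theta(z+\tau u)-\theta(z))/\tau$ converges in probability to $Dg(z)u$. So $Dg(z)$ can be recovered, without reference to the pieces, as a limit of expressions that are measurable in $(\omega,z)$. Where there is no linear limit, set $\Pi=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Insert the factors with index outside $I$ one at a time. This writes $Q_{y,[k]}-Q_{y,I}$ as a sum of at most $k$ terms
\[
 f_j(\xi,u)=\psi(\lambda_j\,a\cdot u_j+\phi_j)\,Q_{y,I_j}(\xi,u),\qquad j\notin I,
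\]
where $j\notin I_j$ and $\psi=4r\mathbf 1_{J_{y_j}+\Z}-1$. The function $\psi$ is $1$-periodic, has mean zero, and satisfies $|\psi|\le4r$. The factor $Q_{y,I_j}$ is at most $(4r)^{k-1}$ and does not involve $(\lambda_j,\phi_j)$.

Let $u'=\Pi u+(\Id-\Pi)u''$, where $u''$ is an independent standard Gaussian. Given $(\xi,\Pi u)$, the vectors $u$ and $u'$ are independent and identically distributed. Hence
\[
 \E_0\big(\E_0[f_j\mid\xi,\Pi u]\big)^2=\E\,f_j(\xi,u)f_j(\xi,u').
\]
On the right we average first over $\phi_j$ and $\lambda_j$. Put $\Delta=a\cdot(u_j-u_j')$ and $\Gamma(s)=\int_0^1\psi(t)\psi(t+s)\,dt$. The average over $\phi_j$ of the two factors $\psi$ is $\Gamma(\lambda_j\Delta)$. The function $\Gamma$ is $1$-periodic, has mean zero, and is bounded by $(4r)^2$. Therefore
\[
 \Big|\frac1\Lambda\int_0^\Lambda\Gamma(t\Delta)\,dt\Big|\le(4r)^2\min\Big\{1,\frac1{\Lambda|\Delta|}\Big\}\le(4r)^2(\Lambda|\Delta|)^{-1/2},
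\]
and the second moment above is at most $(4r)^{2k}\Lambda^{-1/2}\,\E|\Delta|^{-1/2}$.

The vector $u_j-u_j'$ is centred Gaussian with covariance $2(\Id-\Pi_{jj})$, whose trace is at least $2/k$. So its variance in some direction is at least $1/(dk)$. Given $u$ and $u'$, the number $\Delta$ is centred Gaussian with variance $|u_j-u_j'|^2$. A standard normal variable $\gamma$ satisfies $\E|\gamma|^{-1/2}<2$. Using this twice gives $\E|\Delta|^{-1/2}\le4(dk)^{1/4}$. The lemma follows from the Cauchy--Schwarz inequality and summation over $j$.
\end{proof}

\section{Proofs of the Quantitative Results (Theorems~\ref{thm:depth} and~\ref{thm:inv})}\label{sec:quant}

The encoder of Section~\ref{sec:real} carries about $d$ free numbers per layer. For the sharp dependence on the depth we need about $d^2$, and we give up half of the width to get them. In this section
\[
 d\ge3,\qquad h=\lfloor d/2\rfloor,\qquad m=kh,\qquad\chi(t)=\max\{-1,\min\{1,t\}\}.
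\]

\subsection{Tables of Small Depth}

\begin{lemma}\label{lem:wide}
Fix slabs as in \eqref{eq:slabs}. There are networks $H_x$ for $x\in\R^{k\times h}$, and normalised networks $G_{j,z,s,K}$ for $j\in[h]$, $z\in[-1,1]^{k\times h}$, $s\in\{\pm1\}^k$ and $K>0$, with the following properties. Their depths depend only on $k$ and $d$ and are at most $C(1+k/d)$. The weights of $H_x$ are affine in $x$. If $x\in[-2,2]^{k\times h}$, then the first output of $G_{j,z,s,K}\circ H_x$ on $B_i$ is
\[
 \tfrac12\big(1+s_i\,\chi(K(x_{ij}-z_{ij}))\big).
\]
\end{lemma}

\begin{proof}
For vectors $v_1,\dots,v_k$ of dimension at most $h$, with entries in $[-2,2]$, the function
\[
 P_v(t)=v_1+\sum_{i<k}(v_{i+1}-v_i)\frac{\varrho(t-\beta_i)-\varrho(t-\alpha_{i+1})}{\alpha_{i+1}-\beta_i}
\]
equals $v_i$ on $[\alpha_i,\beta_i]$. On a bounded set, the map $(t,g)\mapsto(t,g+P_v(t))$ is computed by $\lceil8k/d\rceil$ blocks as follows. Each block carries $t$ and $g$ in at most $1+h$ neurons, using the identity $w=\varrho(w+R_0)-R_0$. Here $R_0$ bounds $t$ and all partial sums, uniformly in $v$. The remaining $d-1-h\ge d/4$ neurons evaluate ReLU terms of $P_v$, which are then added to $g$. Only the outer affine map of each block depends on $v$, and it does so affinely.

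The encoder starts from $t=e\cdot X$ and $g=0\in\R^h$. It adds $P_x(t)$, formed from the rows of $x$, and outputs $\varrho((t,g)+R_0\mathbf 1)$. The decoder recovers $t$ and $g_j$, and subtracts from $g_j$ the function $P$ formed from the $j$-th column of $z$. To the result $w$ it applies $\chi(Kw)=\varrho(Kw+1)-\varrho(Kw-1)-1$, which takes three neurons including the one for $t$. It then adds $P_s(t)$, takes half the absolute value, and clamps. The formula follows because $|s_i+w|=1+s_iw$ for $|w|\le1$.
\end{proof}

For $L\ge C$ and every $k\le k_L:=\lfloor cLd\rfloor$, the composed network has depth at most $L$. We fix the constants so that this holds and $k_L\ge1$.

\subsection{Randomised Filters}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(i)]
The sample mean of $\lceil1/(4\eps^2)\rceil$ particles has error at most $\eps$. Alternatively, a filter can store all $L(d^2+d)$ weights, count the layers in its integer register, and read out $\overline F$ exactly. This proves the upper bound.

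For the lower bound we claim that if $k\le k_L$ and $n\le m/2$, then the error exceeds $1/(8\sqrt k)$. Take slabs with $\eta=1/(50k)$. Let $z\in[-1,1]^{k\times h}$, $j\in[h]$ and $s\in\{\pm1\}^k$ be uniform, let $u\in\R^{k\times h}$ be standard Gaussian, and let all four be independent. Consider $F=G_{j,z,s,1/\tau}\circ H_{z+\tau u}$. With probability tending to one as $\tau\to0$, its mean $\overline F$ is within $\eta$ of
\[
 M=\frac1{2k}\sum_{i=1}^k\big(1+s_i\chi(u_{ij})\big).
\]
Let $\Theta$ be the state after the encoder. The answer is a function of $(\omega,z,\Theta,j,s)$, and $(j,s)$ is independent of $(\omega,z,u)$. The best such function is the conditional expectation of $M$. Averaging its squared error over the signs removes the cross terms, so
\begin{equation}\label{eq:var}
 \E\,(\ans(F)-M)^2\ge\frac1{4km}\sum_{i=1}^k\sum_{l=1}^h\E\Var\big(\chi(u_{il})\mid\omega,z,\Theta\big).
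\end{equation}

Let $\kappa=\E\chi(\gamma)^2\ge\PP(|\gamma|\ge1)>1/4$, where $\gamma$ is standard normal. Let $\Pi$ be an orthogonal projection on $\R^{k\times h}$, and let $\pi_{il}$ be its diagonal entry at the coordinate $(i,l)$. Conditioning on $\Pi u$ keeps the Hermite polynomials of $u_{il}$ orthogonal, and multiplies the squared norm of the one of degree $q$ by $\pi_{il}^q$. Since $\chi(\gamma)$ has mean zero, this gives
\[
 \big\|\E[\chi(u_{il})\mid\Pi u]\big\|_{L^2}^2\le\kappa\,\pi_{il}.
\]
For the projection of Lemma~\ref{lem:lin} we have $\sum_{i,l}\pi_{il}\le n$. By that lemma and Fatou's lemma, the lower limit of the right side of \eqref{eq:var} as $\tau\to0$ is at least $\kappa(m-n)/(4km)\ge1/(32k)$. The error of the filter is thus at least $(32k)^{-1/2}-\eta>1/(8\sqrt k)$, as claimed.

Now take $k=\min\{\lfloor1/(64\eps^2)\rfloor,k_L\}$. A filter with error at most $\eps$ must have $n>kh/2$.
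\end{proof}

\subsection{Deterministic Filters}

\begin{lemma}\label{lem:coll}
Let $n<m$ and $\Theta\colon\R^m\to\R^n\times\N$.
\begin{enumerate}[label=(\alph*)]
\item If $\Theta$ is continuous, then $\Theta(x)=\Theta(-x)$ for some $x\in[-1,1]^m$ with at most $n$ entries outside $\{\pm1\}$.
\item If $\Theta$ is piecewise analytic, then $\Theta(x)=\Theta(x')$ for some $x,x'\in[-1,1]^m$ that agree in at most $n$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integer component is constant. For $v$ in the unit sphere of $\R^{n+1}$, put $g_v(t)=\sum_{l=0}^nv_lt^l$. At most $n$ of the numbers $|g_v(1)|,\dots,|g_v(m)|$ vanish. By compactness, the $(n+1)$-th smallest of them is bounded below by some $\delta>0$ independent of $v$. The map $x(v)=(\chi(g_v(i)/\delta))_{i\le m}$ is odd and continuous, and at most $n$ entries of $x(v)$ lie outside $\{\pm1\}$. The Borsuk--Ulam theorem gives $v$ with $\Theta(x(v))=\Theta(x(-v))$.

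(b) Choose $z\in(-1,1)^m$, $A$ and $g$ as in \eqref{eq:regular}, and let $q\le n$ be the rank of $g$ near $z$. Suitable $q$ components of $g$, together with $m-q$ of the original coordinates, form a chart from a neighbourhood of $z$ in $(-1,1)^m$ onto a box. Since the rank is constant, $g$ depends only on the first $q$ variables of this chart. By Fubini's theorem, some slice on which these are fixed meets $A$ in a set of positive $(m-q)$-dimensional measure. Such a set is not covered by finitely many hyperplanes. It therefore contains two points that differ in all the remaining $m-q$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(ii)]
The filter that stores all weights is both continuous and piecewise analytic. For the lower bound let $k=k_L$, so that $m\ge cLd^2$. It suffices to show that the error is at least $1/2-n/m$, and we may assume $n<m$.

Fix $\eta$ and apply Lemma~\ref{lem:coll} to the state after $H_x$. In both cases we get $x,x'\in[-1,1]^{k\times h}$ that produce the same state and agree in at most $n$ entries. In some column $j$ they agree in at most $n/h$ entries. Let $z=(x+x')/2$, let $s_i$ be the sign of $x_{ij}-x_{ij}'$ whenever this is non-zero, and let $K$ be large. On every slab with $x_{ij}\ne x_{ij}'$, the first output of $F=G_{j,z,s,K}\circ H_x$ is $1$, and that of $F'=G_{j,z,s,K}\circ H_{x'}$ is $0$. Hence
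\[
 \overline F-\overline{F'}\ge2(1-\eta)(1-n/m)-1.
\]
The filter gives the same answer on both networks, so its error is at least half of this quantity. Let $\eta\to0$.
\end{proof}

\subsection{Approximately Invariant Families}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
\emph{Lower bound.} Let $p$ be $\eps$-invariant with $p(\theta_0)=\mu$ and $\eps\le1/2$. Take $\eta=1/10$ and $k=\lfloor10n/h\rfloor+1$, so that $n/m<1/10$. The networks $G_{j,0,s,1}\circ H_x$ with $x\in[-1,1]^{k\times h}$ have a common depth $L\le C(1+n/d^2)$. All their layers have Lipschitz constant at most some $M\ge1$.

Fix $\lambda>2LM^L$. In each network, multiply the first weight matrix and all biases by $\lambda$. This multiplies the output by $\lambda$, and every layer after the first remains $M$-Lipschitz. Starting from $\theta_0$, the parameter reached after the rescaled encoder is continuous in $x$. Let $x$ be given by Lemma~\ref{lem:coll}(a). Choose a column $j$ with at most $n/h$ entries outside $\{\pm1\}$, and put $s_i=x_{ij}$ at the other entries. The rescaled networks built from $x$ and $-x$ then reach the same final parameter $\theta_L$. Their output laws give mass at least $0.8$ to the hyperplanes $\{y_1=\lambda\}$ and $\{y_1=0\}$, respectively.

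Consider either network, with layers $f_l$, true laws $\mu_l$ and parameters $\theta_l$. Write $A^t$ for the open $t$-neighbourhood of a Borel set $A$. Define $t_1=2\eps$ and $t_{l+1}=Mt_l+2\eps$. We claim that
\[
 \mu_l(A)\le p(\theta_l)(A^{t_l})+2l\eps .
\]
For $l=1$ this follows from $\eps$-invariance. For the inductive step, use $(f_{l+1}^{-1}A)^{t_l}\subseteq f_{l+1}^{-1}(A^{Mt_l})$ to get
\[
 \mu_{l+1}(A)\le\big((f_{l+1})_*p(\theta_l)\big)(A^{Mt_l})+2l\eps\le p(\theta_{l+1})(A^{t_{l+1}})+2(l+1)\eps .
\]
Since $t_L\le LM^L<\lambda/2$, the $t_L$-neighbourhoods of the two hyperplanes are disjoint. Adding the inequalities for the two networks gives $1.6\le1+4L\eps$. Hence $1/\eps\le C(1+n/d^2)$, which yields $n\ge cd^2/\eps$ for small $\eps$.

\emph{Upper bound.} Let $q=\lceil1/\eps\rceil$. A parameter consists of a counter $l\in\{0,\dots,q\}$, layers $g_1,\dots,g_q$ and a point $x\in\R^d$. It represents the law
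\[
 (1-l/q)\,(g_l\circ\dots\circ g_1)_*\mu+(l/q)\,\delta_x ,
\]
which is $\mu$ for $l=0$. On reading a layer $f$, replace $x$ by $f(x)$. If $l<q$, also store $f$ as $g_{l+1}$ and increase $l$ by one. This update is continuous, and its error in total variation is at most $1/q\le\eps$. The family has $1+d+q(d^2+d)$ parameters.
\end{proof}

\section{Discussion}\label{sec:disc}

The theorem of Macdonald and W\"aldchen singles out sampling distributions as the only regular families that ReLU layers preserve. Theorem~\ref{thm:main} shows that sampling remains optimal when errors are allowed. No choice of family, projection or resampling rule improves on its worst-case risk for the same number of parameters. Any advantage of ADF or its refinements in this sense must come from properties of the particular networks considered, such as the random weights in \cite{Wu}.

The same applies to rare events. In Proposition~\ref{prop:sim}, take $V=\{0,v\}$ and compare $y=0$ with a vector that has a single entry $v$ at a uniformly random position. With high probability the output $v$ has mass at most $\eta$ in the first case and at least $1/k-\eta$ in the second. Yet the laws of the answers differ by at most $N/k+2\eta$. Detecting an event of probability $1/k$ therefore takes on the order of $kd$ parameters.

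Our results concern the size of the state during a single pass. They do not bound running time, and they do not cover methods that sweep through the network repeatedly. The exact constant in Theorem~\ref{thm:main} uses real weights of unbounded size and is specific to the ReLU. Appendix~\ref{app} shows that the order of the lower bound survives finite precision and a change of activation function, and that continuous filters fail even on networks with orthogonal weights. We do not know the exact constant for smooth activations, and we have not treated $d=2$ in Theorems~\ref{thm:depth} and~\ref{thm:inv}.

\appendix

\section{Varying the Class of Networks}\label{app}

We keep the notation of Section~\ref{sec:quant}.

\subsection{Finite Precision}

\begin{proposition}\label{prop:bits}
The lower bound of Theorem~\ref{thm:depth}(i) holds for randomised filters with $2^n$ states and arbitrary measurable updates. If $\mu$ is uniform on $[0,1]^d$, it holds even when all weights are rational numbers with $O(\log(Ld))$ bits.
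\end{proposition}

\begin{proof}
Use the networks $G_{j,0,s,1}\circ H_x$ with $x\in\{\pm1\}^{k\times h}$ uniform, and with $j$, $s$ and $\eta$ as in the proof of Theorem~\ref{thm:depth}(i). Inequality \eqref{eq:var} holds with $x_{il}$ in place of $\chi(u_{il})$. Let $\mathrm I$ denote mutual information in nats. By Pinsker's inequality and the independence of the entries,
\[
 \sum_{i,l}\E\big(\E[x_{il}\mid\omega,\Theta]\big)^2\le2\sum_{i,l}\mathrm I(x_{il};\Theta\mid\omega)\le2\,\mathrm I(x;\Theta\mid\omega)\le2n\ln2 .
\]
For $n\le m/2$, the right side of \eqref{eq:var} is therefore at least $(1-\ln2)/(4k)>1/(32k)$, and the proof ends as before. For uniform $\mu$, take $e=e_1$, $\alpha_i=(i-1)/k$, $\beta_i=(i-\eta)/k$ and an integer $R_0$ of size polynomial in $k$. Then all weights have numerators and denominators of size polynomial in $k\le Ld$.
\end{proof}

\subsection{Other Activation Functions}

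Let $\sigma$ be $\tanh$, the logistic function, softplus, GELU, SiLU, ELU or a leaky ReLU. Consider networks that use $\sigma$ in every layer except the last, whose activation is the clamp to $[0,1]$.

\begin{proposition}
For these networks and $d\ge9$, the lower bound of Theorem~\ref{thm:depth}(ii) holds for continuous filters, and that of Theorem~\ref{thm:depth}(i) holds for randomised filters with $2^n$ states.
\end{proposition}

\begin{proof}
By \cite[Theorem~1]{ZLZ}, the function $\varrho$ is a locally uniform limit of $\sigma$-networks with two hidden layers of width three and an affine output. Carry out Lemma~\ref{lem:wide} with $\lfloor d/3\rfloor$ neurons per layer, and replace every ReLU by the same approximant. This multiplies the depth by a constant. The weights of the encoder remain continuous in $x$, and the decoder remains independent of $x$.

The two proofs in question need only $x\in[-1,1]^m$, $z=0$ and $K=1$; for continuous filters this is due to Lemma~\ref{lem:coll}(a). For these parameters, all pre-activations on the slabs lie in a fixed compact set. So the outputs on the slabs change by a uniformly small amount, and both proofs apply.
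\end{proof}

\subsection{Orthogonal Weight Matrices}

A ReLU network with orthogonal weight matrices is $1$-Lipschitz. For inputs on the unit sphere, $N$ particles therefore estimate $\overline F$ with root mean squared error at most $N^{-1/2}$ at every depth. Continuous filters can need exponentially many parameters for the same task.

\begin{proposition}
Let $d\ge C$ and $1\le n\le\exp(cd)$. There is an atomless input law on the unit sphere for which every continuous $n$-parameter filter misestimates $\overline F$ by at least $1/17$ on some ReLU network $F$ of depth $4n+2$ with orthogonal weight matrices.
\end{proposition}

\begin{proof}
Let $k=2n$. A random choice gives unit vectors $v_1,\dots,v_k\perp e_1$ with $|v_i\cdot v_j|\le1/4$ for $i\ne j$. First let the input be uniform on these points.

On the unit ball, the nearest-point projection onto a half-space $\{y:w\cdot y\le\beta\}$, with $|w|=1$ and $\beta\ge0$, is the block $y\mapsto W^\top(\varrho(Wy+b)-b)$. Here $W$ is orthogonal with first row $-w$, and $b=(\beta,1,\dots,1)$. This projection maps the unit ball into itself. So $k$ such projections, followed by $y\mapsto\varrho(y+\mathbf 1)$, form a network of depth $k+1$ with orthogonal weight matrices.

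For $x\in[-1,1]^k$, the encoder projects onto $\{v_i\cdot y\le(3+x_i)/4\}$ for $i=1,\dots,k$. Step $i$ moves $v_i$ to $(3+x_i)v_i/4$ and fixes the other points. For $s\in\{\pm1\}^k$, the decoder subtracts $\mathbf 1$ and projects onto $\{(v_i-s_ie_1)\cdot y\le1/2\}$ for $i=1,\dots,k$. Step $i$ gives the $i$-th point the first coordinate $s_i(1+x_i)/8$. It fixes the other points, because they have the form $tv_j+t'e_1$ with $|t|\le1$ and $|t'|\le1/4$. Thus
\[
 \overline F=1+\frac1{8k}\sum_{i=1}^ks_i(1+x_i).
\]
Take $x$ from Lemma~\ref{lem:coll}(a), applied to the state after the encoder, and choose $s$ with $s_ix_i=|x_i|$. The networks built from $x$ and $-x$ receive the same answer, while their means differ by $\sum_i|x_i|/(4k)\ge1/8$. So the error is at least $1/16$ on one of them.

This argument applies to every continuous filter, and all the networks are $1$-Lipschitz. Hence the error is at least $1/17$ for any atomless input law on the sphere whose $1$-Wasserstein distance to the uniform law on $v_1,\dots,v_k$ is at most $1/16-1/17$.
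\end{proof}

\end{document}
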